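# Beyond Neighborhood Overlap: A Short Proof of Conditional Coverage for Local-Rank Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-rank conformal prediction ranks each conformity score among its $k$ nearest neighbors and applies a conformal test to the ranks. Li and He [2026] introduced this procedure as RLR-CHR and proved a rate for its conditional coverage. Their proof approximates the distribution of each rank and then controls the dependence created by overlapping neighborhoods. We give a short proof that needs neither step. Each normalized rank is close to a uniform variable, with an error bound that is independent of that variable, and a first-moment count then locates the conformal cutoff. The argument yields a finite-sample error of order $\eta_n+\gamma_n+k^{-1/2}$, where $\eta_n$ measures local variation of the score distribution and $\gamma_n$ is its largest atom. This implies the original theorem and removes its logarithmic factor, both overlap terms, and its growth conditions. The results on interval length and on equivalence with weighted localization follow from the same lemma.

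## 1 Introduction

Conformal prediction [Vovk et al., 2005] turns a fitted regression model into prediction sets whose coverage is guaranteed on average over the covariates. Coverage at a given covariate value requires further assumptions, and localized methods pursue it by comparing scores at nearby points [Guan, 2019, 2023].

Li and He [2026] proposed one such method, residual-based local-rank conformal histogram regression (RLR-CHR). Their main result, Theorem 2 of that paper, concerns $m$ calibration points, $k$ neighbors, and $T$ score levels. It bounds the conditional coverage error by

$$
O_{\mathbb P}\left(\eta_n+\gamma_n+\sqrt{\frac{\log(T\vee2)}{k}}+\sqrt{\frac{k\log(m\vee2)}{m}}+\frac km\right). \tag{1}
$$

The difficulty is that neighboring ranks share scores and are therefore dependent. Li and He approximate the law of each rank using binomial comparisons, a Stieltjes integration bound, and a beta-binomial identity. They then confine the neighborhoods to windows on the line, discard those containing the test point, and split the remaining ranks into $2k+1$ classes, each consisting of independent variables.

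In this paper, we compare the ranks directly with the independent uniform variables that generate the scores. A rank and its uniform variable can lie on opposite sides of a threshold only if the uniform variable is close to that threshold. The expected number of such indices is small, and linearity of expectation computes it however the neighborhoods overlap.

Our contributions are the following:

- **Proof.** We derive (1) from one elementary lemma and a standard bound on the empirical distribution function of an i.i.d. sample. None of the steps listed above is needed.
- **Rate.** The proof gives the smaller error $\eta_n+\gamma_n+k^{-1/2}$, with explicit constants, for every $1\le k\le m$.
- **Consequences.** The same lemma recovers the length and equivalence theorems of Li and He without their overlap terms.

### 1.1 Related work

Comparing estimated conditional ranks with the probability integral transform is an established idea. It underlies distributional conformal prediction [Chernozhukov et al., 2021] and the analysis of localized conformal prediction [Guan, 2023, Min et al., 2026]. The pointwise bound of Min et al. controls all estimated scores simultaneously. Doing so here would cost $\sqrt{\log m/k}$, which need not vanish under the hypotheses of (1). Conrad et al. [2026] obtain finite-sample bounds for randomized localization, a different procedure that has no second calibration over dependent ranks.

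The closest arguments are those of Chernozhukov et al. [2021, Lemma 1] and Son and Moon [2026, Theorem 4.1]. Both require accuracy only at the test point and on average over the other points, and both conclude consistency without a rate. Average accuracy alone cannot give (1), since perturbations of mean size $\varepsilon$ can move a quantile of a uniform sample by order $\sqrt\varepsilon$.

We obtain order $\varepsilon$ by choosing each error bound to be independent of the variable it perturbs. This leave-one-out device is also familiar, for example from randomized concentration inequalities [Chen and Shao, 2007] and from predictive inference for stable algorithms [Steinberger and Leeb, 2023]. Our contribution is to show that it replaces the whole dependence analysis for local ranks.

Section 2 recalls the procedure, Section 3 states the results, and Section 4 concludes. Appendix A contains all proofs and the treatment of weighted localization.

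## 2 Methodology

The construction in this section is that of Li and He [2026], whose scores build on conformal histogram regression [Sesia and Romano, 2021].

### 2.1 Background

Throughout, the observations are i.i.d. and are split, independently of their values, into a training sample and a calibration sample $\{(X_i,Y_i):i\in I\}$ with $|I|=m$. We give the test pair the index $0$ and put $J=I\cup\{0\}$. The target coverage is $\beta=1-\alpha\in(0,1)$.

Let $\mathcal F_n$ be generated by the split and the training sample. Training produces an $\mathcal F_n$-measurable location $\hat\mu$, scale $\hat\sigma>0$, and nested residual intervals $\tilde S_1(x)\subseteq\dots\subseteq\tilde S_T(x)=\mathbb R$. The candidate prediction intervals and the scores are

$$
C_t(x)=\hat\mu(x)+\hat\sigma(x)\tilde S_t(x),\qquad E_j=\min\{t:Y_j\in C_t(X_j)\}.
$$

For $t\in\{0,\dots,T\}$, write $F_x(t)=\mathbb P(E_0\le t\mid X_0=x,\mathcal F_n)$, and abbreviate $F_{X_j}$ to $F_j$. Thus $F_x(0)=0$ and $F_x(T)=1$.

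### 2.2 Local-rank calibration

Each $j\in J$ has the coordinate $Z_j=\log\hat\sigma(X_j)+h_n\xi_j$, where $h_n>0$ and the $\xi_j$ are i.i.d. uniform on $(0,1)$, independent of the data and fitted objects. Index $j$ orders the other indices $\ell$ by $|Z_\ell-Z_j|$, with ties broken by $\xi_\ell$. For $1\le k\le m$, the neighborhood $\mathcal N_j$ consists of $j$ and the first $k$ indices in this order.

Given a trial value $e$ of the test score, put $E_0(e)=e$ and $E_i(e)=E_i$ for $i\in I$. Define the local empirical distribution functions and the normalized local ranks by

$$
\widehat F_j^{\,e}(t)=\frac{\#\{\ell\in\mathcal N_j:E_\ell(e)\le t\}}{k+1},\qquad W_j(e)=\widehat F_j^{\,e}\big(E_j(e)\big).
$$

A value $e\in\{1,\dots,T\}$ is *accepted* if

$$
p(e):=\frac{1+\#\{i\in I:W_i(e)\ge W_0(e)\}}{m+1}>\alpha,
$$

and *rejected* otherwise. Let $\hat e$ be the largest accepted value, or $1$ if there is none. RLR-CHR returns $\widehat C^{\rm RLR}(X_0)=C_{\hat e}(X_0)$. We write $\hat e(x)$ and $\widehat C^{\rm RLR}(x)$ for the outputs when $X_0$ is replaced by $x$ and all the $\xi_j$ are kept fixed.

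## 3 Theoretical results

Let $\mathcal D_n$ be generated by $\mathcal F_n$, the calibration sample, and $(\xi_j)_{j\in J}$. The two distributional quantities in (1) are

$$
\eta_n=\max_{j\in J}\max_{\ell\in\mathcal N_j}\max_{0\le t\le T}|F_\ell(t)-F_j(t)|,\qquad
\gamma_n=\sup_x\max_{1\le t\le T}\{F_x(t)-F_x(t-1)\}.
$$

**Theorem 1.** *Let $\varepsilon_n=\eta_n+\gamma_n+3/\sqrt k$. For all $1\le k\le m$, $T\ge1$, and $\lambda>0$,*

$$
\mathbb P\Big(\big|\mathbb P\big(Y_0\in\widehat C^{\rm RLR}(X_0)\mid X_0,\mathcal D_n\big)-(1-\alpha)\big|>\lambda\varepsilon_n\Big)\le\frac{14}{\lambda}.
$$

*In particular, the conditional coverage error is $O_{\mathbb P}(\eta_n+\gamma_n+k^{-1/2})$.*

Since $\log(T\vee2)\ge\log2$, Theorem 1 implies (1), and hence Theorem 2 of Li and He in full. Their Assumption 1 states that $\eta_n$ and $\gamma_n$ are $o_{\mathbb P}(1)$. Under that assumption, $k\to\infty$ is enough for conditional coverage to converge to $1-\alpha$. Their conditions $k/m\to0$, $\log(T\vee2)/k\to0$, and $k\log(m\vee2)/m\to0$ can be dropped.

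**Remark 1.** *The rate in (1) is at least of order $m^{-1/4}$ for every $k$. In Theorem 1, a large neighborhood is penalized only through $\eta_n$. If $\eta_n=O_{\mathbb P}(k/m)$, for example, then $k\asymp m^{2/3}$ gives the error $O_{\mathbb P}(\gamma_n+m^{-1/3})$.*

We turn to interval length. Let $P_x$ be the law of $(Y_0-\hat\mu(x))/\hat\sigma(x)$ given $X_0=x$ and $\mathcal F_n$. Let $S_x^*(q)=[\ell_x^*(q),u_x^*(q)]$ be a shortest interval of $P_x$-probability $q$. For $t<T$, denote the endpoints of $\tilde S_t(x)$ by $\tilde\ell_t(x)$ and $\tilde u_t(x)$. We use the conditions of Li and He, in which the constants do not depend on $n$ or $x$.

- **(E1)** With probability tending to one, $0<\sigma_{\min}\le\hat\sigma(x)\le\sigma_{\max}<\infty$ for all $x$.
- **(E2)** Every $P_x$ has a density bounded by $\kappa$.
- **(E3)** For $q$ in a fixed window $K=[\beta-c,\beta+c]\subset(0,1)$ with $c>0$, the interval $S_x^*(q)$ is unique and its length is $L_w$-Lipschitz in $q$.
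- **(E4)** For a sequence $\rho_n\to0$,
$$
R_n:=\sup_x\max_{1\le t<T}\big\{|\tilde\ell_t(x)-\ell_x^*(t/T)|+|\tilde u_t(x)-u_x^*(t/T)|\big\}=O_{\mathbb P}(\rho_n).
$$

Write $L^*(x)$ for the length of a shortest interval with probability $1-\alpha$ under the law of $Y_0$ given $X_0=x$.

**Theorem 2.** *Suppose that (E1)–(E4) hold, $m,T\to\infty$, and $(\log m)/k\to0$. Put $r_n=\rho_n+1/T+\sqrt{(\log m)/k}$. Then $\eta_n+\gamma_n=O_{\mathbb P}(\rho_n+1/T)$, and*

$$
\sup_x\big|\operatorname{length}\big(\widehat C^{\rm RLR}(x)\big)-L^*(x)\big|=O_{\mathbb P}(r_n).
$$

This implies Theorem 3 of Li and He. Their Theorems 5–7, which concern the weighted counterpart RBC-CHR, are recovered in Appendix A.4.

## 4 Conclusion

The conditional coverage of local-rank calibration can be established without studying the dependence among the ranks. It is enough that each rank approximates a uniform variable within a bound that is small in mean and independent of that variable. The overlap terms in (1) therefore came from the method of proof.

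The proof of Theorem 1 applies to any neighborhoods of size $k+1$ that contain their centers and are chosen without the calibration or test responses. The one-dimensional coordinate is used only for the statements that are uniform in $x$. We have not optimized the constants or the dependence on $\lambda$.

## A Technical details and proofs

### A.1 Setup and notation

For $w\in\mathbb R^I$, define the nondecreasing function

$$
G_w(u)=\frac{\#\{i\in I:w_i<u\}}{m+1}.
$$

The only result we quote is the Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990]. If $V_1,\dots,V_r$ are i.i.d. uniform on $(0,1)$ and $d>0$, then

$$
\mathbb P\Big(\sup_{0\le u\le1}\big|\#\{\ell:V_\ell\le u\}-ru\big|>d\Big)\le2\exp(-2d^2/r). \tag{A.1}
$$

Remark 2 shows that Hoeffding's inequality already suffices for the original rate (1).

### A.2 An auxiliary lemma

**Lemma 1.** *Let $(U_i)_{i\in I}$ be i.i.d. uniform on $(0,1)$, and let $\varepsilon\ge(m+1)^{-1/2}$. For each $i$, let $B_i\ge0$ be independent of $U_i$, with $\mathbb EB_i\le\varepsilon$. Call $w\in\mathbb R^I$ admissible if $|w_i-U_i|\le B_i$ for all $i$. For every $s>0$ there is an event $\Omega_s$ of probability at least $1-6\varepsilon/s$ on which, for all admissible $w$ and all $u\in[0,1]$,*

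$$
G_w(u)<\beta\ \Longrightarrow\ u<\beta+s,\qquad\quad G_w(u)\ge\beta\ \Longrightarrow\ u>\beta-s.
$$

No independence among the $B_i$ is assumed.

*Proof.* Fix $v\in[0,1]$. For admissible $w$, the indicators $\mathbf 1\{w_i<v\}$ and $\mathbf 1\{U_i<v\}$ can differ only if $|U_i-v|\le B_i$. Hence

$$
|G_w(v)-v|\le\Delta(v):=|G_U(v)-v|+\frac{\#\{i:|U_i-v|\le B_i\}}{m+1}.
$$

The first term has second moment $\{mv(1-v)+v^2\}/(m+1)^2\le\varepsilon^2$. For the second, conditioning on $B_i$ gives $\mathbb P(|U_i-v|\le B_i)\le2\mathbb EB_i\le2\varepsilon$. Thus $\mathbb E\Delta(v)\le3\varepsilon$.

Let $\Omega_s$ be the event that $\Delta(v)<s$ for each $v\in\{\beta-s,\beta+s\}\cap[0,1]$. By Markov's inequality, it fails with probability at most $6\varepsilon/s$. On $\Omega_s$, if $\beta+s\le u\le1$, then $G_w(u)\ge G_w(\beta+s)>\beta$. If $0\le u\le\beta-s$, then $G_w(u)\le G_w(\beta-s)<\beta$. The two claims follow by contraposition. □

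### A.3 Proofs of the main theorems

#### A.3.1 Proof of Theorem 1

By nesting, $Y_0$ is covered exactly when $E_0\le\hat e$. Since $\hat e$ is determined by $(X_0,\mathcal D_n)$, the conditional coverage equals $F_0(\hat e)$.

Condition throughout on $\mathcal F_n$ and $(X_j,\xi_j)_{j\in J}$. This fixes the neighborhoods, the functions $F_j$, and $\varepsilon_n$. The calibration scores are independent with distribution functions $F_i$. We may therefore generate them as $E_i=\min\{t:F_i(t)\ge U_i\}$ from i.i.d. uniform variables $U_i$, so that

$$
E_i\le t\iff U_i\le F_i(t),\qquad\text{and}\qquad F_i(E_i-1)<U_i\le F_i(E_i). \tag{A.2}
$$

**Step 1: an error bound that leaves out the center.** For $j\in J$, let $M_j$ consist of the $k-1$ calibration indices nearest to $j$, excluding $j$. At most one neighbor of $j$ is the test point, so $M_j\subset\mathcal N_j$. Put

$$
D_j=\sup_{0\le u\le1}\big|\#\{\ell\in M_j:U_\ell\le u\}-(k-1)u\big|,\qquad B_j=\eta_n+\gamma_n+\frac{D_j+2}{k}.
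$$

For $i\in I$, the bound $B_i$ is independent of $U_i$ because $i\notin M_i$. By (A.1), $\mathbb ED_j^2\le\int_0^\infty2\exp(-2y/k)\,dy=k$, with $D_j=0$ when $k=1$. Hence $\mathbb EB_j\le\varepsilon_n$. Also $\varepsilon_n\ge(m+1)^{-1/2}$ because $k\le m$, so Lemma 1 applies.

By (A.2), the count $\#\{\ell\in M_j:E_\ell\le t\}$ lies between the two counts $\#\{\ell\in M_j:U_\ell\le F_j(t)\pm\eta_n\}$. It is therefore within $(k-1)\eta_n+D_j$ of $(k-1)F_j(t)$. The set $\mathcal N_j$ has two further members, and each contributes an indicator within $1$ of $F_j(t)$. Dividing by $k+1$ gives $|\widehat F_j^{\,e}(t)-F_j(t)|\le B_j-\gamma_n$ for all $e,t\in\{0,\dots,T\}$. The jumps of $F_j$ are at most $\gamma_n$, so for $t\ge1$,

$$
\widehat F_j^{\,e}(t-1)\text{ and }\widehat F_j^{\,e}(t)\text{ are within }B_j\text{ of every point of }[F_j(t-1),F_j(t)]. \tag{A.3}
$$

**Step 2: the selected level.** Work on $\Omega_s$, and let $e\in\{1,\dots,T\}$. By (A.2) and (A.3) with $t=E_i$, the vector $w=(W_i(e))_{i\in I}$ is admissible. By (A.3) with $j=0$ and $t=e$, the test rank $W_0(e)$ is within $B_0$ of both $F_0(e-1)$ and $F_0(e)$. Since $p(e)=1-G_w(W_0(e))$, Lemma 1 gives

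$$
e\text{ accepted}\ \Longrightarrow\ F_0(e)<\beta+s+B_0,\qquad
e\text{ rejected}\ \Longrightarrow\ F_0(e-1)>\beta-s-B_0.
$$

For the upper bound on $F_0(\hat e)$, either $\hat e$ is accepted, or $\hat e=1$ and $F_0(\hat e)\le\gamma_n\le B_0$. For the lower bound, either $\hat e+1$ is rejected, or $\hat e=T$ and $F_0(\hat e)=1$. In all cases,

$$
|F_0(\hat e)-\beta|\le s+B_0\qquad\text{on }\Omega_s. \tag{A.4}
$$

As $\mathbb P(B_0>s)\le\varepsilon_n/s$, the error exceeds $2s$ with probability at most $7\varepsilon_n/s$. Take $s=\lambda\varepsilon_n/2$ and average over the conditioning. □

**Remark 2.** *Step 1 uses the supremum in $D_j$ only at the $2T+2$ points $F_j(t)\pm\eta_n$, truncated to $[0,1]$. If $D_j$ is restricted to these points, Hoeffding's inequality and a union bound give $\mathbb ED_j^2\le\frac k2\{1+\log(4T+4)\}$. The same proof then yields (1) without its last two terms. Thus (A.1) serves only to remove the logarithm.*

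#### A.3.2 Proof of Theorem 2

Steps 1 and 3 follow the reductions of Li and He. Step 2 replaces their enumeration of neighborhood configurations.

**Step 1: score distributions.** Put $\zeta_n=\sup_x\max_{0\le t\le T}|F_x(t)-t/T|$. For $1\le t<T$, we have $F_x(t)=P_x(\tilde S_t(x))$ and $t/T=P_x(S_x^*(t/T))$. Hence (E2) gives $\zeta_n\le\kappa R_n=O_{\mathbb P}(\rho_n)$. By the triangle inequality, $\gamma_n\le1/T+2\zeta_n$, and $\eta_n\le2\zeta_n$ for every position of the test point. This proves the first assertion.

**Step 2: uniformity in the test covariate.** Run the preceding proof with $2\zeta_n$ in place of $\eta_n$. For $i\in I$, none of $U_i$, $M_i$, and $B_i$ depends on the test covariate $x$, so neither does $\Omega_s$. On this one event, (A.4) therefore holds for all $x$.

Only $B_0$ varies with $x$, through the set $M_0$. The calibration coordinates are almost surely distinct, and the $k-1$ nearest to any point of the line are consecutive. Thus $M_0$ takes at most $m$ values. By (A.1) and a union bound, $\sup_xD_0\le\sqrt{k\log m}$ with probability at least $1-2/m$. With $s=\lambda(2\zeta_n+\gamma_n+3/\sqrt k)$, the event $\Omega_s$ has probability at least $1-6/\lambda$. Since $\lambda$ is arbitrary,

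$$
\sup_x|\hat e(x)/T-\beta|\le\zeta_n+\sup_x|F_x(\hat e(x))-\beta|=O_{\mathbb P}(r_n). \tag{A.5}
$$

**Step 3: length.** Since $r_n\to0$, with probability tending to one we have $\hat e(x)/T\in K$ for all $x$, and in particular $\hat e(x)<T$. Standardization is affine, so $L^*(x)=\hat\sigma(x)\operatorname{length}(S_x^*(\beta))$. By (E1), (E3), and (E4), with probability tending to one,

$$
\big|\operatorname{length}\big(\widehat C^{\rm RLR}(x)\big)-L^*(x)\big|\le\sigma_{\max}\big\{R_n+L_w|\hat e(x)/T-\beta|\big\}\quad\text{for all }x.
$$

The result follows from (A.5). □

### A.4 Additional results for weighted localization

The RBC-CHR procedure of Li and He calibrates the same scores by the G2 rule of Guan [2019]. For $q\in(0,1]$, define the local quantiles $Q_j^e(q)=\min\{t\ge0:\widehat F_j^{\,e}(t)\ge q\}$, and put $\bar t(q)=Q_0^T(q)\in\{1,\dots,T\}$. The two acceptance fractions are

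$$
a_1(q)=\frac{\#\{i\in I:E_i\le Q_i^{\bar t(q)}(q)\}}{m+1},\qquad
a_2(q)=\frac{1+\#\{i\in I:E_i\le Q_i^{0}(q)\}}{m+1}.
$$

Let $q^*$ be the first point of the grid $\{1/(m+1),2/(m+1),\dots,1\}$ at which $\bar t(q)=T$ or $\min\{a_1(q),a_2(q)\}\ge\beta$. It exists because $\bar t(1)=T$. With $\hat t=\bar t(q^*)$, the output is $\widehat C^{\rm RBC}(X_0)=C_{\hat t}(X_0)$.

The equivalence result uses one more condition of Li and He.

- **(C1)** For a constant $L_S$, with probability tending to one, $|\tilde\ell_{t+1}(x)-\tilde\ell_t(x)|+|\tilde u_{t+1}(x)-\tilde u_t(x)|\le L_S/T$ for all $x$ and all $1\le t\le T-2$ with $t/T\in K$.

**Theorem 3.** *Theorem 1 holds for RBC-CHR with $\lambda\varepsilon_n+1/(m+1)$ in place of $\lambda\varepsilon_n$, and Theorem 2 holds for RBC-CHR as stated. Under (C1) and the hypotheses of Theorem 2, the Hausdorff distance between the two intervals satisfies*

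$$
\sup_xd_H\big(\widehat C^{\rm RBC}(x),\widehat C^{\rm RLR}(x)\big)=O_{\mathbb P}(r_n),
$$

*and their lengths differ by $O_{\mathbb P}(r_n)$ uniformly in $x$.*

*Proof.* Use the notation of Appendix A.3.1 and work on $\Omega_s$. We have $E_i\le Q_i^e(q)$ exactly when $\widehat F_i^{\,e}(E_i-1)<q$. By (A.2) and (A.3), the vector $(\widehat F_i^{\,e}(E_i-1))_{i\in I}$ is admissible for every $e$. Thus, for each $q$, there are admissible $w$ and $w'$ with $a_1(q)=G_w(q)$ and $a_2(q)\ge G_{w'}(q)$.

By Lemma 1, both fractions are at least $\beta$ at every grid point $q\ge\beta+s$. Hence $q^*\le\beta+s+1/(m+1)$. If $\hat t<T$, then $a_1(q^*)\ge\beta$, and the lemma gives $q^*>\beta-s$. If $\hat t=T$, then $F_0(\hat t)=1$. Finally, $\widehat F_0^{\,T}(\hat t-1)<q^*\le\widehat F_0^{\,T}(\hat t)$, so (A.3) gives $|F_0(\hat t)-q^*|\le B_0$. Together these facts yield

$$
|F_0(\hat t)-\beta|\le s+B_0+\frac1{m+1}\qquad\text{on }\Omega_s.
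$$

The proofs of Theorems 1 and 2 now apply with this bound in place of (A.4). In particular, (A.5) holds for $\hat t(x)$, and both lengths are within $O_{\mathbb P}(r_n)$ of $L^*(x)$ uniformly in $x$.

With probability tending to one, both $\hat t(x)/T$ and $\hat e(x)/T$ lie in $K$ for all $x$. Summing (C1) over the levels between them bounds the Hausdorff distance by $\sigma_{\max}L_S|\hat t(x)-\hat e(x)|/T$, which is $O_{\mathbb P}(r_n)$ uniformly in $x$. □
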